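# A Pathwise Proof of the Value Formula for Patrolling Games with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a randomized patrol requires a tractable expression for its value. Nagórko et al. (2024) found one for attackers with a fixed observation length and bounded attack duration. If the defender follows a stationary hidden Markov chain on a space with enough memory, then the value is a minimum of ratios of linear functions of the stationary distribution. We give a short proof of this theorem. On every sample path, the hidden state at the last turn of an attack determines both the observation and the payoff, so a single conditional expectation yields the formula. The proof uses neither the Markov property nor shift-invariance, only that the hidden state has the same distribution at all times. As an application, we show that on a finite graph a Markov strategy of finite order is optimal against such an attacker among all strategies.

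## 1 INTRODUCTION

A patrol that guards a port or a power plant can be watched before it is challenged. Its route should therefore be random, and it should be judged by how well it performs once the attacker has seen part of it. This criterion is awkward to optimize. For a Markov patrol, the probability of a route is a product of transition probabilities, and the chance of stopping an attack is a sum of many such products.

Much of the literature works with these sums directly. Basilico et al. [2009] let the defender's move depend on a bounded history, and Kučera and Lamser [2016] let it depend on a finite memory. Klaška et al. [2021] optimize finite-memory strategies by gradient ascent and show that they approach the optimal value against an attacker who sees the whole history. Recently, John et al. [2026] evaluated lifted Markov chains, against an attacker who sees only the current location, by a recursion for first passage times.

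Nagórko et al. [2024] avoid the products by storing the recent past in the defender's hidden state. Their main result, Theorem 4.1 of that paper, expresses the game value through the stationary distribution alone and underlies their SHIELD algorithm. Its proof, the only one we know of, first uses shift-invariance to write the value as a sum over future routes. It then converts a denominator and a numerator separately into sums over hidden states.

In this work we apply the memory condition to individual paths, before any probability is computed. The sum over routes then never appears, and nothing has to be converted. The notion of memory and the idea of looking back from the end of an attack are due to Nagórko et al. [2024]. Our contributions are the following.

1. We prove their value formula from the definitions, using one identity between sample paths and one conditional expectation (Theorem 3.1). The complete argument is in Appendices A.1 and A.2.

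2. Under the same memory assumptions, the proof covers every hidden process whose one-time distribution is constant. Such a process need not be Markov or stationary (Section 3.3).

3. For a finite graph, observation length $h$ and attacks of at most $\tau$ turns, the same identity shows that a stationary Markov strategy of order $h+\tau-1$ is optimal among all strategies (Theorem 4.1). This answers a question raised by Nagórko et al. [2024, Section 2.4.4].

We borrow their star graph as a running example.

**Example 1.1.** One unit patrols a star with center $o$ and leaves $u,v,w$. The attacker sees its current position and may start a four-turn attack on a leaf. The defender earns $1$ if the unit is at that leaf during one of those turns, and $0$ otherwise. From the center, the unit moves with equal probability to either of the two leaves it did not just leave.

## 2 THE MODEL

We use the model of Nagórko et al. [2024], written in terms of random variables.

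### 2.1 PATHS AND STRATEGIES

The **length** of a path in a directed graph is the number of its vertices, counted with repetition. For a sequence $x$ we write $x_{[a,b]}=(x_a,\dots,x_b)$.

The **physical space** is a finite directed graph $(L,R)$ without dead ends, i.e., every vertex has an outgoing edge. Let $L^k$ be the set of its paths of length $k$. A **defender strategy** $\mu$ is the distribution of a random infinite path $(x_0,x_1,\dots)$ in this graph.

The attacker has a finite nonempty set $T$ of **attack plans**. A plan $j$ lasts $\tau_j\ge1$ turns and has a **payoff function** $G_j\colon L^{\tau_j}\to\mathbb R$. If it starts at time $a$, the defender receives $G_j(x_{[a,a+\tau_j-1]})$. We put $\tau=\max_{j\in T}\tau_j$.

### 2.2 THE GAME VALUE

Fix an **observation length** $h\ge1$ and let $I=L^h$. The **game value against** $I$ is

$$
V_I(\mu)=\inf_{a\ge h-1}\ \min_{i\in I}\ \min_{j\in T}\ 
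\mathrm E\Big(G_j\big(x_{[a,a+\tau_j-1]}\big)\ \Big|\ x_{[a-h+1,a]}=i\Big).
\tag{1}
$$

The waiting time $\theta$ of the original definition is $a-h+1$. Throughout, minima omit undefined terms, i.e., expectations conditioned on null events and ratios with denominator zero.

If $\mu$ is shift-invariant, the terms of (1) do not depend on $a$. Expanding each of them over the possible values of $x_{[a,a+\tau_j-1]}$ gives the sum over future routes in Theorem 2.1 of Nagórko et al. [2024]. We will not use this expansion.

## 3 A STRATEGY SPACE

### 3.1 A HIDDEN STATE WITH MEMORY

A **strategy space** is a finite or countable directed graph $(S,A)$ without dead ends, together with a graph homomorphism $X\colon S\to L$. A random infinite path $(s_t)$ in $(S,A)$ **induces** the strategy given by $x_t=X(s_t)$.

If $(s_t)$ is a Markov chain started from a stationary distribution $\sigma$, it is a **hidden Markov model** of that strategy. In this case every $s_t$ has distribution $\sigma$. A graph that carries a Markov chain has no dead ends, so excluding them loses no generality.

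An **observation function** is a map $Y\colon S\to I$ that reports the last $h$ locations:

$$
Y(r_{h-1})=\big(X(r_0),\dots,X(r_{h-1})\big)
\quad\text{for every path }(r_0,\dots,r_{h-1})\text{ in }(S,A).
\tag{2}
$$

This is the lifted observation of Nagórko et al. [2024, Section 4.4].

Let $Z$ be a function on $S$. The space has **memory of length $t$ with respect to $Z$** if any two paths of length $t$ with the same last state have the same value of $Z$ at their first states.

**Lemma 3.1.** *If a strategy space has memory of length $t$ with respect to $Z$, then there is a function $M_Z$ on $S\times\{0,\dots,t-1\}$ such that $M_Z(r_k,k)=Z(r_0)$ for every path $(r_0,\dots,r_k)$ with $k<t$.*

All proofs are in Appendix A. The **memory function** $M_Z(s,k)$ returns the value that $Z$ had $k$ steps before the arrival at $s$.

### 3.2 A VIEW FROM THE LAST TURN

Suppose that the space has memory of length $\tau$ with respect to $X$ and $Y$. Define

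$$
H_{i,k}=\{s\in S: M_Y(s,k)=i\},\qquad
\widetilde G_j(s)=G_j\big(M_X(s,\tau_j-1),\dots,M_X(s,0)\big),
$$

with $\widetilde G_j(s)=0$ if the argument of $G_j$ is not a path.

**Theorem 3.1.** *Let $(S,A)$ have memory of length $\tau$ with respect to $X$ and the observation function $Y$. Let $\mu$ be induced by a random path $(s_t)$ in which every $s_t$ has distribution $\sigma$. Then*

$$
V_I(\mu)=\min_{i\in I}\ \min_{j\in T}\ 
\frac{\sum_{s\in H_{i,\tau_j-1}}\sigma_s\,\widetilde G_j(s)}{\sum_{s\in H_{i,\tau_j-1}}\sigma_s}.
$$

*In particular, this holds if $\mu$ has a hidden Markov model on $(S,A)$ with stationary distribution $\sigma$.*

The last sentence is Theorem 4.1 of Nagórko et al. [2024]. A state with $\sigma_s>0$ is a possible value of $s_{\tau-1}$, so it ends a path of length $\tau$. At every state that contributes to the formula, the memory functions are therefore uniquely determined and agree with theirs.

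**Example 3.1.** For the star, let $S$ consist of the twelve paths of length $4$ that visit two different leaves. A move appends the new location and drops the oldest one, and $X=Y$ returns the last entry. The uniform distribution is stationary, and $H_{i,3}$ consists of the states that begin with $i$.

We have $H_{u,3}=\{uovo,\ uowo\}$, so the ratio is $\frac12$ for an attack on $v$ or $w$ and $1$ for an attack on $u$. The other leaves are symmetric. Each leaf occurs in four of the six states of $H_{o,3}$, which gives $\frac23$. Hence the value is $\frac12$.

### 3.3 A COMPARISON OF THE TWO PROOFS

The table lists the steps of the original proof, with the numbering of Nagórko et al. [2024].

| Step of the original proof | In the present proof |
|---|---|
| Existence of memory functions (Lemma 4.2) | Kept, and proved as Lemma 3.1 |
| Shift-invariance of Markov measures and a change of variables on path space (Lemma 2.3) | Only the distribution of one state is used |
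| Expansion over future routes (Theorem 2.1) | Not needed |
| Identification of $H_{i,\tau_j-1}$ with a reachability set, through memory of length $h+\tau_j-1$ (Appendix B.8) | Not needed |
| Computation of the denominator from preimages of cones (Lemmas 4.1 and 4.3) | Not needed |
| Computation of the numerator from a partition indexed by routes (Appendix B.8) | Not needed |

The last four steps are replaced by the pathwise identity (4) of Appendix A.2. The resulting proof applies even where the shift-invariance used in the original argument fails.

**Example 3.2.** Let $L=\{0,1\}$ with all four edges, $h=1$ and $\tau=2$. Take independent fair bits $x_{-1},x_0,x_1,x_3,x_4,\dots$ and put $x_2=x_0+x_1 \bmod 2$. The hidden state $s_t=(x_{t-1},x_t)$ records the previous location and is uniform on $L^2$ for every $t\ge0$, so Theorem 3.1 applies. The strategy is not shift-invariant, since $x_{[0,2]}$ takes four values and $x_{[1,3]}$ takes eight.

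## 4 AN OPTIMALITY THEOREM

Clearing denominators in Theorem 3.1 shows that $V_I(\mu)\ge\xi$ if and only if

$$
\sum_{s\in H_{i,\tau_j-1}}\sigma_s\big(\widetilde G_j(s)-\xi\big)\ge0
\qquad\text{for all } i\in I,\ j\in T.
\tag{3}
$$

These are the payoff constraints of SHIELD, which optimizes over Markov chains on a fixed strategy space. It is natural to ask whether an unrestricted strategy can do better than all such chains.

A strategy is **discrete** if the conditional probabilities of the next location, given the history, take finitely many values. Nagórko et al. [2024, Section 2.4.4] leave open whether the value of every strategy against $I$ can be approached by discrete strategies. Their introduction also announces the existence of an optimal strategy with a hidden Markov model, although their Theorem 2.1 only evaluates a given shift-invariant strategy.

The pathwise identity holds for time-dependent strategies as well, so we can average it over time. The averaging is the classical state-action frequency argument [Derman, 1970]. The passage from block frequencies to a stationary process is also classical; see Zaman [1983].

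Let $m=h+\tau-1$. The **space of paths** [Nagórko et al., 2024, Section 4.3] has

$$
S=L^m,\qquad A=\big\{(p_{[0,m-1]},\,p_{[1,m]}) : p\in L^{m+1}\big\}.
$$

Here $X$ returns the last entry of a state and $Y$ returns its last $h$ entries.

**Theorem 4.1.** *In the model of Section 2, there is a discrete strategy $\mu^*$, with a hidden Markov model on the space of paths $L^{h+\tau-1}$, such that $V_I(\mu^*)\ge V_I(\mu)$ for every defender strategy $\mu$.*

Thus the defender loses nothing against $I$ by using discrete strategies. The chain need not be irreducible, and the theorem makes no claim about attackers who observe more than $h$ locations.

## 5 CONCLUSIONS

On a space with enough memory, both the trigger and the outcome of an attack are functions of one hidden state. When the distribution of that state is constant in time, the value formula follows by taking one conditional expectation. When it varies, averaging on the finite space of paths produces a Markov strategy that is at least as good against the same observation length.

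## A PROOFS

### A.1 THE PROOF OF LEMMA 3.1

*Proof.* Let $k<t$ and take two paths of length $k+1$ that end at $s$. Since there are no dead ends, we can extend both by the same $t-1-k$ steps. The extended paths have length $t$ and a common last state, so $Z$ agrees on their first states. Let $M_Z(s,k)$ be this common value, or any value of $Z$ if no path of length $k+1$ ends at $s$. $\square$

### A.2 THE PROOF OF THEOREM 3.1

*Proof.* Consider a plan $j$ that starts at time $a\ge h-1$, and let $b=a+\tau_j-1$ be its last turn. On every infinite path $(s_t)$ in $(S,A)$, with $x_t=X(s_t)$, property (2) and Lemma 3.1 give

$$
x_{[a-h+1,a]}=Y(s_a)=M_Y(s_b,\tau_j-1),
\qquad
x_{b-k}=M_X(s_b,k)\quad(0\le k<\tau_j).
$$

By the definitions of $H$ and $\widetilde G$, it follows that

$$
x_{[a-h+1,a]}=i\iff s_b\in H_{i,\tau_j-1},
\qquad\text{and}\qquad
G_j(x_{[a,b]})=\widetilde G_j(s_b).
\tag{4}
$$

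Since $s_b$ has distribution $\sigma$,

$$
\mathrm E\big(G_j(x_{[a,b]})\mid x_{[a-h+1,a]}=i\big)
=\mathrm E\big(\widetilde G_j(s_b)\mid s_b\in H_{i,\tau_j-1}\big)
=\frac{\sum_{s\in H_{i,\tau_j-1}}\sigma_s\widetilde G_j(s)}{\sum_{s\in H_{i,\tau_j-1}}\sigma_s},
$$

and the conditioning event is null exactly when the denominator is zero. The right-hand side does not depend on $a$, so substituting it into (1) proves the theorem. $\square$

### A.3 THE PROOF OF THEOREM 4.1

*Proof.* **The space of paths has the required memory.** It has no dead ends, because $(L,R)$ has none. Its paths are the sequences of consecutive length-$m$ windows of paths in $(L,R)$. Hence $X$ is a homomorphism and (2) holds. On a path of length $\tau$, the first and last windows overlap in $m-(\tau-1)=h$ entries. The last state therefore determines $Y$, and thus $X$, at the first state.

**Circulations give discrete strategies.** Call a probability distribution $F$ on $A$ a *circulation* if its two marginals on $S$ coincide, and denote that marginal by $\sigma$. Define transition probabilities $N_{r,s}=F(r,s)/\sigma_r$ when $\sigma_r>0$. From any other state, follow a fixed outgoing edge. Then

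$$
\sum_r\sigma_rN_{r,s}=\sum_rF(r,s)=\sigma_s,
$$

so $\sigma$ is stationary. Let $\mu_F$ be the strategy induced by this chain started from $\sigma$. By Theorem 3.1, $V_I(\mu_F)\ge\xi$ whenever $\sigma$ satisfies (3).

For $t\ge m-1$ we have $s_t=x_{[t-m+1,t]}$, so the conditional distribution of $x_{t+1}$ given $x_{[0,t]}$ depends only on the last $m$ locations. There are finitely many such windows and finitely many shorter histories. Thus $\mu_F$ is discrete.

**Every strategy gives a circulation.** Let $\mu$ be any strategy, let $(z_t)$ have distribution $\mu$, and put $\xi=V_I(\mu)$. Then $s_t=z_{[t,t+m-1]}$ is a random path in $(S,A)$, with $x_t=X(s_t)=z_{t+m-1}$.

Fix $b\ge m$, $i\in I$ and $j\in T$, and put $a=b-\tau_j+1\ge h$. Identity (4) holds on every path, so

$$
\sum_{s\in H_{i,\tau_j-1}}\Pr(s_b=s)\big(\widetilde G_j(s)-\xi\big)
=\mathrm E\Big[\big(G_j(x_{[a,b]})-\xi\big)\,\mathbf 1\{x_{[a-h+1,a]}=i\}\Big]\ge0.
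$$

The inequality follows from (1) for $\mu$ at attack time $a+m-1$, and it is trivial if the event is null. Hence the distribution of $s_b$ satisfies (3) for every $b\ge m$.

Let $F_n$ be the average of the distributions of $(s_b,s_{b+1})$ over $m\le b<m+n$. Its first marginal satisfies (3) by linearity. At any state $s$, its two marginals differ by

$$
\frac1n\,\big|\Pr(s_m=s)-\Pr(s_{m+n}=s)\big|\le\frac1n .
$$

Since $A$ is finite, a subsequence of $(F_n)$ converges. The limit is a circulation whose marginal satisfies (3) with $\xi=V_I(\mu)$.

**The optimum is attained.** Let $K$ be the set of pairs $(F,\xi)$ such that $F$ is a circulation, $|\xi|\le\max_{j,p}|G_j(p)|$, and the marginal of $F$ satisfies (3). This set is closed and bounded in a finite-dimensional space. By the previous step, it contains a pair with $\xi=V_I(\mu)$ for every strategy $\mu$. Choose $(F^*,\xi^*)\in K$ with $\xi^*$ maximal and put $\mu^*=\mu_{F^*}$. Then $V_I(\mu^*)\ge\xi^*\ge V_I(\mu)$ for every $\mu$. $\square$
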